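# Fairness Auditing with an Estimated Target: The Cost of Plugging In and an Exact Repair for Binary Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flagging audit compares many subgroups with a target and applies the Benjamini–Hochberg (BH) procedure. Existing guarantees for such audits are asymptotic and assume a known target, although in practice it is estimated from the audit data. We study one-sided audits of a binary metric against its unknown population rate, with i.i.d. data and arbitrarily overlapping groups. First, we give a randomized audit whose false flagging rate is at most the nominal level $\alpha$ for every sample size, population and finite family of groups. For a fixed base rate it discards $O_P(\sqrt{n\log n})$ of the $n$ observations. At zero tolerance, with a fixed number of groups of nonvanishing mass, its flagged set has the same limit law as that of an auditor who knows the target. Second, we determine the cost of simply plugging in the estimate. With binomial $p$-values, the false flagging rate is always at most $2\alpha\log(e/\alpha)$. With binomial or empirical likelihood $p$-values, its worst large-sample value, over group families and local alternatives, is $(1+o(1))\,\alpha\log(1/\alpha)$ as $\alpha\to0$, and exceeds $0.116$ at $\alpha=0.05$. Control can also fail for correctly studentized tests on arbitrarily small groups.

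*Keywords:* False discovery rate; Overlapping subgroups; Nuisance parameter; Finite-sample inference

## 1 Introduction

Audits of risk scores, hiring tools and credit models ask which subpopulations are treated differently from the rest. The standard criteria are rates, such as the selection rate, the false positive rate and the positive predictive value. The subpopulations are intersections of attributes such as race, sex and age, so they are numerous and they overlap. An auditor who publishes a list of flagged groups needs to control the expected fraction of mistakes on it, called the false flagging rate (FFR).

Cherian and Candès (2024) proved that BH controls the FFR asymptotically if the target is known and either the groups are disjoint or the metric is binary. They expected control to persist when the target is estimated. Tang, Xie, Zeng and Zhu (2026) replaced the bootstrap by empirical likelihood (EL). They give a guarantee for disjoint groups and a known target, assert that it is robust to estimation, and plug estimated targets into their analysis of overlapping COMPAS subgroups. Later work by Tang, Xie and Zhu (2026) assumes that the estimation error is asymptotically negligible. The audit that is run in practice is therefore not covered.

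The obstacle is negative dependence. A chance excess in one group raises the estimated population rate and weakens the evidence in groups disjoint from it. This violates the positive dependence condition of Benjamini and Yekutieli (2001). Their correction for arbitrary dependence costs a factor of about $\log m$ with $m$ groups. Estimating the target on a separate part of the sample multiplies the null variance for a group of mass $\pi$ by at least $(1+\sqrt\pi)^2$, which is $1.73$ at $\pi=0.1$. Conditional calibration (Fithian and Lei, 2022) needs a tractable conditional null law. Recent counterexamples (Dobriban, 2026; Lei, 2026) and uniform bounds (Wei, 2026) concern Gaussian statistics, and give no finite-sample guarantee for an audit.

For binary metrics and i.i.d. data, this paper contributes the following.

- **Exact control.** Randomly rebalancing the sample makes the target known while preserving every null hypothesis. BH then controls the FFR in finite samples under arbitrary overlap (Theorem 1). At zero tolerance and for a fixed number of groups, it asymptotically loses nothing against the known-target audit (Theorem 2).
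- **The cost of plugging in.** With binomial $p$-values, the plug-in audit inflates the FFR by at most $2\log(e/\alpha)$, however many groups there are (Theorem 3). Its worst large-sample inflation is asymptotic to $\log(1/\alpha)$ as $\alpha\to0$ (Theorem 4).
- **Failure of the natural remedies.** Correcting the variance does not restore control, even if every group is an arbitrarily small part of the population (Theorem 5).

The rebalancing combines the idea of Poissonization with the invariance of odds ratios under case-control sampling (Prentice and Pyke, 1979). The upper bounds use the linking argument of Su (2018). Theorem 5 uses the common-factor mechanism of Dobriban (2026) and Lei (2026).

Section 2 gives the setup, Section 3 the exact audit, and Section 4 the analysis of the plug-in audit. Section 5 concludes. All proofs are in the Supplemental Material.

## 2 The setup

We observe $n$ i.i.d. individuals from a population $P$. The metric $M$ takes values in $\{0,1\}$, and an individual is called *positive* if $M=1$ and *negative* otherwise. The groups $G_1,\dots,G_m$ are arbitrary prespecified sets with masses $\pi_j=P(G_j)>0$. The target is $\theta=P(M=1)\in(0,1)$, and the disparities are
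$$\epsilon_j=P(M=1\mid G_j)-\theta .$$
Conditional criteria are covered by restricting the population. For the positive predictive value, for instance, one keeps the individuals with a positive prediction.

Let $P_1$ and $P_0$ be the laws of a positive and a negative individual. For a tolerance $\gamma>0$ we test
$$H_j:\quad P_1(G_j)\le\gamma P_0(G_j). \tag{2.1}$$
This says that the odds of $M=1$ in $G_j$ are at most $\gamma$ times the population odds. Equivalently,
$$P(M=1\mid G_j)\le q_\gamma(\theta),\qquad q_\gamma(u)=\frac{\gamma u}{\gamma u+1-u}.$$
Zero tolerance is the case $\gamma=1$, where $H_j$ reads $\epsilon_j\le0$. Additive tolerances are treated in Corollary 1.

Suppose a sample has $S_j$ positives and $F_j$ negatives in $G_j$. The binomial $p$-value at target $u$ is
$$p_j(u)=B\big(S_j,F_j;q_\gamma(u)\big),\qquad B(s,f;q)=\mathbb P\{\mathrm{Bin}(s+f,q)\ge s\}. \tag{2.2}$$
BH at level $\alpha\in(0,1)$ (Benjamini and Hochberg, 1995) finds the largest $R$ such that at least $R$ of the $p$-values are at most $\alpha R/m$, and flags those groups. The false flagging proportion (FFP) is the number of flagged true nulls divided by $R\vee1$, and the FFR is its mean. The *known-target audit* uses $p_j(\theta)$. The *plug-in audit* uses $p_j(\hat\theta)$, where $\hat\theta=n_1/n$ and $n_1$ is the number of positives.

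For large-sample statements we take $\gamma=1$ and allow local alternatives.

**Definition 1.** A sequence of populations $P^{(n)}$ with a fixed number of groups is *regular* if the following hold.

(i) The law of $(M,\mathbb 1_{G_1},\dots,\mathbb 1_{G_m})$ converges to a law with $\theta\in(0,1)$ and all $\pi_j>0$.

(ii) Each drift $\mu_j=\lim_n\epsilon_j^{(n)}\sqrt{n\pi_j/\{\theta(1-\theta)\}}$ exists in $[-\infty,\infty]$.

**Notation.** We write $m_0$ for the number of true nulls, $\bar\Phi$ for the standard normal survival function, and $v_j=\sqrt{\pi_j}$. For $u\in[0,1]$, the population with base rate $u$ is $P^{[u]}=uP_1+(1-u)P_0$.

## 3 Flagging with exact control

### 3.1 The rebalanced audit

The hypotheses (2.1) involve only $P_1$ and $P_0$. The auditor may therefore test them in the population $P^{[\hat\theta]}$, whose target is known. Given $\hat\theta$, the data fail to be a sample from that population only because their number of positives is fixed. We restore its randomness.

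> **Algorithm 1. The rebalanced audit**
>
> **Require:** groups, holdout data, level $\alpha$, tolerance $\gamma$, abstention probability $\delta\in(0,1)$.
>
> 1. Compute $n_1$ and $\hat\theta=n_1/n$.
> 2. Find the largest $N\le n$ for which $K\sim\mathrm{Bin}(N,\hat\theta)$ satisfies both $K\le n_1$ and $N-K\le n-n_1$ with probability at least $1-\delta$.
> 3. Draw $K$. If either inequality fails, flag nothing and stop.
> 4. Keep $K$ positives and $N-K$ negatives, chosen uniformly without replacement.
> 5. Compute $p_j(\hat\theta)$ from the retained individuals and apply BH at level $\alpha$.

**Theorem 1** (False flagging rate control). *For every $n$, every population, every finite family of groups, and all $\alpha,\gamma,\delta$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{FFP}\mid\hat\theta]\le\frac{m_0}{m}\,\alpha .$$
*Given $\hat\theta\in(0,1)$, the law of its flagged set is within total variation distance $\delta$ of that of the known-target audit of $N$ draws from $P^{[\hat\theta]}$. Moreover,*
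$$n-N\le1+\frac{\sqrt{(n/2)\log(2/\delta)}}{\min(\hat\theta,1-\hat\theta)} .$$

Thus the algorithm reproduces a known-target audit of a population with the same odds ratios and nearly the same base rate. The next result compares it with the known-target audit of the original population.

**Theorem 2** (No asymptotic loss). *Let $\gamma=1$ and $\delta=1/n$. Along every regular sequence, the set flagged by Algorithm 1 and the set flagged by the known-target audit of all $n$ observations converge to the same law.*

### 3.2 Other tolerances and targets

Fix $\epsilon_0\ge0$. Let $\gamma(u)$ be the ratio of the odds of $u+\epsilon_0$ to the odds of $u$, with $\gamma(u)=\infty$ if $u+\epsilon_0\ge1$.

**Corollary 1.** *Let $I\subset(0,1)$ be a confidence interval for $\theta$ that depends only on $n_1$ and has coverage at least $1-\beta$. Run Algorithm 1 with $\gamma=\sup_{u\in I}\gamma(u)$, flagging nothing if this is infinite. The FFR for the hypotheses $\epsilon_j\le\epsilon_0$ is at most $\alpha+\beta$.*

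**Remark 1.** Replacing $M$ by $1-M$ and $\gamma$ by $1/\gamma$ reverses the hypotheses. The output is then a list of groups certified to have odds ratio below $\gamma$, with the same error guarantee. Running both directions at level $\alpha/2$ gives two-sided flagging, because the FFP of a union is at most the sum of the two FFPs.

A metric with values in $[0,1]$ may be replaced by a $\mathrm{Bernoulli}(M)$ draw. This preserves every disparity, and hence validity, but can cost power.

**Remark 2.** The FFR bounds in Theorems 1 and 3 hold for any $p$-value that is at least $B(s,f;q)$, nonincreasing in $s$, and nondecreasing in $f$. Let $r(s,f)$ be the signed root of the EL statistic, which here is the binomial likelihood ratio statistic. Then $\bar\Phi\{r(s-1,f+1)\}$, set to $1$ for $s\le1$, is such a $p$-value by the inequality of Zubkov and Serov (2013).

If the target is the rate in a reference group $G_0$ that contains all audited groups, one applies Algorithm 1 within $G_0$. A separate reference group needs no randomization.

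**Proposition 1.** *Suppose $P(G_0)>0$ and $G_0$ is disjoint from $G_1,\dots,G_m$, which may overlap one another. Test $P(M=1\mid G_j)\le P(M=1\mid G_0)$ by the one-sided Fisher exact test. Then BH has FFR at most $\alpha m_0/m$ for every $n$.*

## 4 The cost of plugging in the target

### 4.1 A finite-sample bound

**Theorem 3.** *For every $n$, every population, every finite family of groups and every $\gamma$, the plug-in audit with the $p$-values (2.2) satisfies*
$$\mathrm{FFR}\le2\alpha\log(e/\alpha).$$

### 4.2 The worst case

Let $\mathcal F(\alpha)$ be the supremum of $\limsup_n\mathrm{FFR}$ for the plug-in audit with $\gamma=1$, over all $m$ and all regular sequences. The next theorem holds both for (2.2) and for the one-sided plug-in EL $p$-values of Tang, Xie, Zeng and Zhu (2026).

**Theorem 4.** *For every $\alpha\in(0,1/2)$,*
$$\mathcal F(\alpha)\ge\alpha\Big[1+(1-\alpha)\max_{T>\alpha}e^{-T}\log(T/\alpha)\Big]>\alpha . \tag{4.1}$$
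*Furthermore,*
$$\lim_{\alpha\to0}\frac{\mathcal F(\alpha)}{\alpha\log(1/\alpha)}=1 . \tag{4.2}$$

Hence Theorem 3 is optimal within a factor $2+o(1)$. The examples behind (4.1) consist of near-copies of some small groups and of their complements. Their disparities are of order $n^{-1/2}$, so the population depends on $n$. The known-target audit with $p$-values (2.2) is valid in each of these populations (Lemma A.1). The excess is therefore caused by estimating the target.

### 4.3 Small groups and studentized tests

The plug-in statistic of a null group has limiting variance $1-\pi_j$ (Lemma A.2). Call a test *studentized* if its limit statistic is the plug-in one divided by $\sqrt{1-\pi_j}$, so that its $p$-value is asymptotically uniform when $\epsilon_j=0$.

**Theorem 5.** *Let $\alpha\in(0,1/2)$ and $\bar\pi>0$. Restrict attention to regular sequences in which every limiting group mass is at most $\bar\pi$. For plug-in tests, and also for studentized tests, the supremum of the limiting FFR of BH is at least*
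$$\frac\alpha2+\alpha\sqrt{\frac{\log(1/\alpha)}{\pi}}+\bar\Phi\Big(\sqrt{2\log(1/\alpha)}\Big)>\alpha, \tag{4.3}$$
*where $\pi=3.14\ldots$.*

Lei (2026) obtained Gaussian examples of this order from a factor that enters nulls and non-nulls with opposite signs. Theorem 5 shows that estimating the target creates such a factor. This happens even when the standard error of $\hat\theta$ is an arbitrarily small fraction of that of every group.

**Table 1.** Bounds on the worst-case FFR.

| $\alpha$ | Algorithm 1, upper | Small groups, lower (4.3) | Plug-in, lower (4.1) | Plug-in, upper (Theorem 3) |
|---|---|---|---|---|
| 0.10 | 0.10 | 0.151 | 0.188 | 0.661 |
| 0.05 | 0.05 | 0.081 | 0.116 | 0.400 |
| 0.01 | 0.01 | 0.018 | 0.034 | 0.113 |

**Remark 3.** Theorem 2 of Tang, Xie, Zeng and Zhu (2026) states that plugging in the target leaves the chi-square limit of EL unchanged. This is incorrect. For one group with zero disparity and a binary metric, the limit is $(1-\pi_1)\chi_1^2$ with the population target. With a disjoint reference group it is $\{1+\pi_1/P(G_0)\}\chi_1^2$, so that even a single test is anticonservative.

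## 5 Concluding remarks

For binary metrics, estimating the population target can inflate the false flagging rate of BH by a factor asymptotic to $\log(1/\alpha)$. Randomly removing a vanishing fraction of the sample eliminates the inflation.

The exact audit is randomized, so its seed must be fixed in advance. Its optimality statement, Theorem 2, compares it with the known-target BH audit and does not extend to non-binary metrics. We have not closed the factor of two between Theorems 3 and 4 in finite samples. Our counterexamples use overlapping groups and do not determine the worst case for disjoint ones.

# Supplemental Material

## A Proof of Theorems in Section 3

For a vector $p$ of at most $m$ numbers in $[0,1]$, with order statistics $p_{(k)}$, put
$$\Psi_\alpha(p)=\min\Big\{1,\ \max_k\frac{\alpha k}{m\,p_{(k)}}\Big\},$$
with value $0$ for the empty vector. This function is continuous and nonincreasing in each coordinate. If BH flags $k\ge1$ nulls, the $k$th smallest null $p$-value is at most $\alpha R/m$. Hence, as in Su (2018),
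$$\mathrm{FFP}\le\Psi_\alpha(\text{null }p\text{-values}). \tag{A.1}$$

The first lemma is a finite-sample counterpart of the known-target result of Cherian and Candès (2024).

**Lemma A.1.** *Take an i.i.d. sample of fixed size from a law $Q$. Fix $q\in[0,1]$ and set $p_j=B(S_j,F_j;q)$. Let $\mathcal N$ be a set of indices satisfying $Q(M=1,G_j)\le q\,Q(G_j)$.*

(a) *For each $j\in\mathcal N$, BH satisfies $\mathbb E[\mathbb 1\{j\text{ flagged}\}/(R\vee1)]\le\alpha/m$.*

(b) *$\mathbb E\,\Psi_\alpha((p_j)_{j\in\mathcal N})\le\alpha\log(e/\alpha)$.*

**Proof.** The number $B(s,f;q)$ is the probability that, in Bernoulli trials, the $s$th success precedes the $(f+1)$st failure. It is therefore nonincreasing in $s$ and nondecreasing in $f$.

(a) Condition on the number $N_j$ of observations in $G_j$ and on the observations outside $G_j$. To generate those inside, take two independent i.i.d. lists from $Q(\cdot\mid G_j,M=1)$ and $Q(\cdot\mid G_j,M=0)$. Draw independently $S\sim\mathrm{Bin}(N_j,Q(M=1\mid G_j))$, and use the first $S$ entries of the first list and the first $N_j-S$ of the second. A list with an undefined law is never used.

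Condition on the lists too, so that only $S$ is random. Increasing $S$ by one adds a positive and deletes a negative. No group's $p$-value increases, whichever groups these two individuals belong to. Hence $R=R(S)$ is nondecreasing.

If $j$ is flagged for some possible value of $S$, let $s_0$ be the least one. The conditional expectation is then at most
$$\frac{\mathbb P(S\ge s_0)}{R(s_0)}\le\frac{B(s_0,N_j-s_0;q)}{R(s_0)}\le\frac\alpha m .$$

(b) Let $\Lambda=\max_k k/(|\mathcal N|p_{(k)})$, computed from the $p$-values indexed by $\mathcal N$. For $x>1$, BH at level $1/x$ on this subfamily flags something exactly when $\Lambda\ge x$. Summing (a) for that procedure gives $\mathbb P(\Lambda\ge x)\le1/x$. Thus
$$\mathbb E\Psi_\alpha\le\mathbb E\min(1,\alpha\Lambda)\le\int_0^1\min(1,\alpha/u)\,du=\alpha\log(e/\alpha).\qquad\square$$

**Proof of Theorem 1.** Condition on $n_1$. Listed in random order, the positives are i.i.d. from $P_1$ and the negatives are i.i.d. from $P_0$, and the two lists are independent. Extend both to infinite i.i.d. lists.

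Let $D^*$ consist of the first $K$ positives and the first $N-K$ negatives. Since $K\sim\mathrm{Bin}(N,\hat\theta)$ is independent of the lists, $D^*$ is, up to order, an i.i.d. sample of size $N$ from $P^{[\hat\theta]}$.

If (2.1) holds and $q=q_\gamma(\hat\theta)$, then
$$(1-q)\hat\theta P_1(G_j)\le q(1-\hat\theta)P_0(G_j).$$
This is the hypothesis of Lemma A.1 for $Q=P^{[\hat\theta]}$. So BH applied to $D^*$ has conditional FFR at most $\alpha m_0/m$.

When Algorithm 1 does not abstain, its retained sample is $D^*$. When it abstains, which has probability at most $\delta$, its FFP is zero. This proves the first two assertions.

For the last, consider a candidate size $N=n-d$. Abstention requires $K-N\hat\theta>d\hat\theta$ or $N\hat\theta-K>d(1-\hat\theta)$. By Hoeffding's inequality, its probability is at most $2\exp\{-2d^2\min(\hat\theta,1-\hat\theta)^2/n\}$. The least integer $d$ making this at most $\delta$ satisfies the stated bound. If that integer exceeds $n$, the bound is trivial. $\square$

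**Proof of Corollary 1.** The interval $I$ is a function of $\hat\theta$. On the event $\theta\in I$, every group with $\epsilon_j\le\epsilon_0$ satisfies (2.1) for the chosen $\gamma$, when that is finite. Apply the conditional bound of Theorem 1 on this event, and $\mathrm{FFP}\le1$ on its complement. $\square$

**Proof of Proposition 1.** Let $(s,f)$ and $(s',f')$ be the counts in $G_j$ and $G_0$. Fisher's $p$-value equals
$$\mathbb P\{\mathrm{Beta}(s,f+1)\le\mathrm{Beta}(s'+1,f')\}$$
for independent beta variables (Altham, 1969), and equals $1$ if $s=0$ or $f'=0$. It is therefore nonincreasing in $s,f'$ and nondecreasing in $f,s'$.

Fix a null $j$. Condition on the observations outside $G_j\cup G_0$, on the margins of the $2\times2$ table, and on four independent i.i.d. lists that supply its cells. Under the null, the conditional probability of $S_j\ge s$ is at most Fisher's $p$-value at $s$.

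Increasing $S_j$ by one replaces a negative by a positive in $G_j$, and a positive by a negative in $G_0$. Since $G_0$ meets no audited group, no $p$-value increases. The last step of Lemma A.1(a) now applies. $\square$

**Lemma A.2.** *Consider a regular sequence with limit $P$. For the indices with finite drift, let $(\xi,W)$ be centered Gaussian with $\mathrm{Var}(W)=1$, $\mathrm{Cov}(\xi_j,W)=v_j$ and*
$$\mathrm{Cov}(\xi_j,\xi_k)=\frac{\mathbb E_P[(M-\theta)^2\mathbb 1_{G_j\cap G_k}]}{\theta(1-\theta)v_jv_k}\ge0 .$$
*Put $Z=\xi-vW$. Then $Z$ is independent of $W$, and*
$$\mathrm{Var}(\xi_j)=1,\qquad \mathrm{Var}(Z_j)=1-v_j^2,\qquad \mathrm{Cov}(Z_j,Z_k)\ge-v_jv_k .$$
*The known-target $p$-values converge jointly in law to $\bar\Phi(\mu_j+\xi_j)$, and the plug-in $p$-values to $\bar\Phi(\mu_j+Z_j)$. Drifts $+\infty$ and $-\infty$ give limits $0$ and $1$. The same holds for the signed-root EL $p$-values $\bar\Phi(r)$.*

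**Proof.** Let $\theta_n$ be the target of $P^{(n)}$ and let $N_j=S_j+F_j$. Then
$$S_j-N_j\theta_n=\sum_i(M_i-\theta_n)\mathbb 1\{i\in G_j\},\qquad S_j-N_j\hat\theta=S_j-N_j\theta_n-\frac{N_j}n\sum_i(M_i-\theta_n).$$
Divide by $\{n\pi_j\theta(1-\theta)\}^{1/2}$ and apply the central limit theorem for bounded triangular arrays. A finite drift implies $P(M=1\mid G_j)=\theta$, which gives the stated variances and covariances. Infinite drifts dominate the $O_P(1)$ fluctuations.

By the Berry–Esseen theorem, uniformly in $S_j$ and in $u$ near $\theta$,
$$B(S_j,F_j;u)=\bar\Phi\Big(\frac{S_j-N_ju}{\sqrt{N_ju(1-u)}}\Big)+O(N_j^{-1/2}).$$
For finite drift, the EL signed root differs from this standardized count by $o_P(1)$, by Taylor expansion. For infinite drift it diverges with the same sign, by Pinsker's inequality. $\square$

The one-sided EL $p$-value of Tang, Xie, Zeng and Zhu (2026) differs from $\bar\Phi(r)$ only when both are at least $1/2$. This does not affect BH for $\alpha<1/2$.

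The set flagged by BH is locally constant wherever no $p$-value equals one of $\alpha/m,\dots,\alpha$. It therefore converges in law whenever the limiting $p$-values have no atoms at these points.

**Proof of Theorem 2.** By Lemma A.2, the known-target flagged set converges to that of BH applied to $\bar\Phi(\mu+\xi)$.

Take any deterministic sequence of values $u_n\to\theta$ of $\hat\theta$. Theorem 1 gives $N/n\to1$. The disparity of $G_j$ in the population with base rate $u$ is
$$u(1-u)\{P_1(G_j)-P_0(G_j)\}/P^{[u]}(G_j).$$
Hence the populations with base rates $u_n$ have the same limit and the same drifts as the original ones. Lemma A.2 gives the same limiting flagged set for them.

Since $\hat\theta\to\theta$ in probability and $\delta\to0$, the total variation statement of Theorem 1 completes the proof. $\square$

## B Proof of Theorems in Section 4

### B.1 Proof of Theorem 3

Condition on $n_1$ and use the infinite lists from the proof of Theorem 1. Draw $K\sim\mathrm{Bin}(n,\hat\theta)$ independently of them. Let $p_j^*$ be the $p$-values at target $\hat\theta$ computed from the first $K$ positives and the first $n-K$ negatives. These individuals form an i.i.d. sample from $P^{[\hat\theta]}$, so Lemma A.1(b) applies to the true nulls.

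On the event $E=\{K\ge n_1\}$, this sample arises from the actual one by adding positives and deleting negatives. Thus $p_j^*\le p_j$ for all $j$ on $E$.

A binomial law with an integer mean has that mean as a median (Kaas and Buhrman, 1980), so $\mathbb P(E\mid n_1)\ge1/2$. Given $n_1$, the event $E$ is independent of the actual data. By (A.1),
$$\tfrac12\,\mathbb E[\mathrm{FFP}\mid n_1]\le\mathbb E[\mathrm{FFP}\,\mathbb 1_E\mid n_1]\le\mathbb E[\Psi_\alpha(\text{null }p^*_j)\mid n_1]\le\alpha\log(e/\alpha).\qquad\square$$

### B.2 Proof of Theorem 4: the lower bound

**Lemma B.1.** *Let $\nu$ be any law of the membership vector $(\mathbb 1_{G_j})_j$ with all $\pi_j>0$, and let $\mu\in\mathbb R^m$. There is a regular sequence with drifts $\mu$, in which $H_j$ is true exactly when $\mu_j\le0$, and for which*
$$\mathrm{Cov}(Z_j,Z_k)=\mathrm{Cov}_\nu(\mathbb 1_{G_j},\mathbb 1_{G_k})/(v_jv_k).$$

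**Proof.** For each $j$, give mass $|\mu_j|v_j/\sqrt n$ to individuals who belong only to $G_j$ and have $M=\mathbb 1\{\mu_j>0\}$. Give the same mass to individuals who belong to no group and have the opposite label. On the remaining mass, draw the memberships from $\nu$ and let $M$ be an independent fair coin.

Then $\theta=1/2$ and $P^{(n)}(G_j)\,\epsilon_j^{(n)}=\mu_jv_j/(2\sqrt n)$, which gives the drifts. Since $(M-\theta)^2$ is constant, Lemma A.2 gives the covariances. $\square$

Repeated groups can be made distinct by adding to each a private set of mass $n^{-1/2}$ with fair-coin labels. This changes neither the hypotheses nor the limit.

*The example.* Fix integers $H\ge2$ and $r,J\ge1$, and set
$$m=(r+J)H,\qquad R_l=r+lH,\qquad\tau_l=\alpha R_l/m,\qquad z_l=\bar\Phi^{-1}(\tau_l)\qquad(0\le l\le J).$$
Each $z_l$ is positive because $\tau_l\le\alpha<1/2$. Take disjoint cells $C_1,\dots,C_H$ of mass $a<1/H$, and put $b=\sqrt{a/(1-a)}$. Use Lemma B.1 with two kinds of groups:

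- $r$ copies of each $C_i$, with drift $0$;
- for each $i$ and each $1\le l\le J$, one copy of the complement of $C_i$, with drift $z_l+bz_{l-1}>0$.

Let $U_i$ be the limit statistic of $C_i$, and let $Q_i=\bar\Phi(U_i)$ be its $p$-value. Then $\mathrm{Cov}(U_i,U_k)=\mathbb 1\{i=k\}-a$. The complement indexed by $(i,l)$ has limiting $p$-value
$$\bar\Phi\{z_l+b(z_{l-1}-U_i)\},$$
which is at most $\tau_l$ exactly when $Q_i\ge\tau_{l-1}$. All these limits have continuous laws, so the FFR converges as $n\to\infty$.

Now let $a\to0$. The $Q_i$ converge in total variation to independent uniform variables. With probability tending to one, each complement at level $l$ has $p$-value at distance less than $\alpha/m$ from $\tau_l$.

On that event, the number of complements with $p$-value at most $\alpha k/m$ is zero for $k<R_1$. For $1\le l\le J$, with $R_{J+1}=\infty$, it is
$$\begin{cases}R_l-r-\#\{i:Q_i<\tau_{l-1}\},&k=R_l,\\ R_l-r,&R_l<k<R_{l+1}.\end{cases}\tag{B.1}$$
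We compute the FFR in this limit.

*The flagged set.* Put $c_k=\tau_J+(k-1)\tau_0$, so that $c_H=\alpha$. Let $V=\max\{k:Q_{(k)}\le c_k\}$, with $V=0$ if there is no such $k$. By (B.1), $R>R_J$ exactly when $V\ge2$. There are three cases.

- If $V\ge2$, then $R=R_J+r(V-1)$ and $\mathrm{FFP}=rV/R=\tau_0V/c_V$.
- If $V=0$, no null is flagged.
- If $V=1$, exactly one $Q_i$ is at most $\tau_J$. Let $l$ be the least index with $Q_i\le\tau_l$. At rank $R_l$ the total count is $R_l$. At every rank $k\in(R_l,R_J]$ it is almost surely at most $k-1$, by (B.1). Hence $R=R_l$ and $\mathrm{FFP}=\tau_0/\tau_l$.

*The mean.* Let $V_i$ be the value of $V$ after replacing $Q_i$ by $0$. It is independent of $Q_i$, and
$$\frac V{c_V}=\sum_i\frac{\mathbb 1\{Q_i\le c_{V_i}\}}{c_{V_i}}.$$
Therefore $\mathbb E[V/c_V]=H$.

The event $V=1$ says that one $Q_i$ is at most $\tau_J$ and that, for every $k$, the $k$th smallest of the others exceeds $\tau_J+k\tau_0$. For $d$ independent uniform variables and $dx\le1$, the probability that the $k$th smallest is at most $kx$ for some $k$ equals $dx$ (Simes, 1986). Consequently
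$$\mathbb P(V=1)=H\tau_J(1-\tau_J)^{H-1}\Big(1-\frac{(H-1)\tau_0}{1-\tau_J}\Big).$$

Given $V=1$, the smallest $Q_i$ is uniform on $(0,\tau_J)$. The conditional mean of the FFP is thus $(\tau_0/\tau_J)(1+\sum_{l=1}^JH/R_l)$. Combining the cases,
$$\mathrm{FFR}=H\tau_0\Big[1+(1-\tau_J)^{H-1}\Big(1-\frac{(H-1)\tau_0}{1-\tau_J}\Big)\sum_{l=1}^J\frac H{R_l}\Big].$$

Fix $T>\alpha$ and let $r,J\to\infty$ with $R_J/r\to T/\alpha$. The sum tends to $\log(T/\alpha)$, and $m/r\to H+T/\alpha-1$. Then let $H\to\infty$, so that $H\tau_0\to\alpha$ and $H\tau_J\to T$. This proves (4.1).

Taking $T=1/\log(1/\alpha)$ shows that the lower limit of the ratio in (4.2) is at least $1$. $\square$

### B.3 Proof of Theorem 4: the upper bound

Take a regular sequence. Pass to a subsequence that attains the upper limit of the FFR and has a constant set of true nulls. Below, indices range over the nulls with finite drift. These drifts are nonpositive, so (A.1) and Lemma A.2 give
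$$\limsup_n\mathrm{FFR}\le\mathbb E\min\Big\{1,\alpha\sup_yL(y)\Big\},\qquad L(y)=\frac{\#\{j:Z_j\ge y\}}{m\bar\Phi(y)} .$$

Fix $C\ge1$, and put $y_0=2C$ and $A=1/\bar\Phi(y_0)$. Assume $\alpha<1/A$. For $y\le y_0$ we have $L(y)\le A$. Split $L(y)=\ell(Z,y)+L_b(y)$, where
$$\ell(z,y)=\frac{\#\{j:z_j\ge y,\ v_jy\le C\}}{m\bar\Phi(y)}$$
and $L_b$ counts the indices with $v_jy>C$. Define
$$\psi(z,y)=\log\Big[\frac1\alpha\wedge\Big(A\vee\sup_{u\le y}\ell(z,u)\Big)\Big].$$
This is nondecreasing in $z$ and $y$, and $\psi(z,y_0)=\log A$. We have
$$\min\Big\{1,\alpha\sup_yL(y)\Big\}\le\alpha e^{\psi(Z,\infty)}+\min\Big\{1,\alpha\sup_{y\ge y_0}L_b(y)\Big\}. \tag{B.2}$$

*Step 1: large groups.* On the event $W\ge1$, every index counted in $L_b(y)$ satisfies $\xi_j=Z_j+v_jW\ge y+C/y$. The normal hazard rate at $y$ is at least $y$, so $\bar\Phi(y+C/y)\le e^{-C}\bar\Phi(y)$. On this event, the last term of (B.2) is therefore at most $\Psi_{\alpha e^{-C}}(\bar\Phi(\xi))$.

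All these groups have zero disparity in the limit population. Apply Lemma A.1(b) to that population and pass to the limit by Lemma A.2. Since $W$ is independent of $Z$ and $\mathbb P(W\ge1)>1/7$,
$$\mathbb E\min\Big\{1,\alpha\sup_{y\ge y_0}L_b(y)\Big\}\le7\alpha e^{-C}\{1+C+\log(1/\alpha)\}. \tag{B.3}$$

*Step 2: sensitivity to the target.* We claim that, for $d\ge0$,
$$\psi(z-dv,y)\ge\psi(z,y)-2Cd. \tag{B.4}$$
Only values $u>y_0$ can make $\ell(z,u)$ exceed $A$. For such $u$, put $u'=u-dC/u$. Every index counted in $\ell(z,u)$ is counted in $\ell(z-dv,u')$. The hazard rate on $(-\infty,u]$ is at most $u+1/u\le2u$, so $\bar\Phi(u')\le e^{2Cd}\bar\Phi(u)$. This proves (B.4).

*Step 3: reduction to one null.* Fix $h>0$ and define $y_k$ by $\bar\Phi(y_k)=e^{-kh}\bar\Phi(y_0)$. Let $\Delta_k(z)=\psi(z,y_{k+1})-\psi(z,y_k)$.

The count in $\ell(z,y)$ is nonincreasing in $y$. So if $\Delta_k(z)>0$, then $e^{\psi(z,y_{k+1})}\le e^h\ell(z,y_k)$. In all cases,
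$$e^{\psi(z,y_{k+1})}-e^{\psi(z,y_k)}\le e^h\ell(z,y_k)\Delta_k(z).$$
Sum over $k$, take expectations, and use $\mathbb P(Z_i\ge y_k)\le\bar\Phi(y_k)$. This gives
$$\mathbb Ee^{\psi(Z,\infty)}\le A+\frac{e^h}m\sum_i\ \sum_{k:\,v_iy_k\le C}\mathbb E[\Delta_k(Z)\mid Z_i\ge y_k]. \tag{B.5}$$

*Step 4: telescoping.* Fix an index $i$ whose inner sum is nonempty, and let $k_*$ be its last term. Then $v_i\le1/2$. Write $Z=Z^\perp+\beta Z_i$ with $Z^\perp$ independent of $Z_i$. Lemma A.2 gives $\beta_j\ge-\frac43v_iv_j$ for every $j$.

Let $\zeta_k$ have the law of $Z_i$ given $Z_i\ge y_k$. Couple these variables through a common quantile, independently of $Z^\perp$. The normal hazard rate is increasing, so
$$0\le\zeta_{k+1}-\zeta_k\le y_{k+1}-y_k .$$
The vector $Z^{(k)}=Z^\perp+\beta\zeta_k$ has the conditional law required in (B.5). By monotonicity and (B.4),
$$\psi(Z^{(k)},y_{k+1})-\psi(Z^{(k+1)},y_{k+1})\le\tfrac83Cv_i(y_{k+1}-y_k).$$
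It follows that
$$\sum_{k=0}^{k_*}\Delta_k(Z^{(k)})\le\psi(Z^{(k_*)},y_{k_*+1})-\log A+\tfrac83Cv_iy_{k_*}\le\log(1/\alpha)+3C^2 .$$

Insert this in (B.5) and let $h\to0$. Together with (B.2) and (B.3), this yields
$$\mathcal F(\alpha)\le\alpha\{A+3C^2+\log(1/\alpha)\}+7\alpha e^{-C}\{1+C+\log(1/\alpha)\}.$$
Divide by $\alpha\log(1/\alpha)$, let $\alpha\to0$, and then let $C\to\infty$. This completes the proof of (4.2). $\square$

### B.4 Proof of Theorem 5

*The example.* Split the population into a region of mass $a\le1/2$ and its complement. There are two families of groups.

- Each individual in the region joins each group of the first family independently with probability $\pi'/a$. These groups have drift zero.
- Each individual in the complement joins each group of the second family independently with probability $\pi''/(1-a)$, where $\pi''=\min(\bar\pi,1/4)$.

The group masses are $\pi'$ and $\pi''$. We will let $\pi'\to0$.

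By Lemma B.1, the limit statistics of the two families can be written as
$$\rho U+\sqrt{1-\kappa\rho^2}\,e_j\qquad\text{and}\qquad\mu_j-dU+\sigma e_j,$$
where $U$ and the $e_j$ are independent standard normal variables. For plug-in tests,
$$\rho^2=\frac{\pi'(1-a)}a,\qquad\kappa=\frac1{1-a},\qquad d^2=\frac{\pi''a}{1-a},\qquad\sigma^2=1-\frac{\pi''}{1-a}.$$
Studentizing gives the same form with rescaled parameters and $\kappa=1$. In both cases $d>0$ and $\sigma<1$ do not depend on $\pi'$, while $\rho\to0$ as $\pi'\to0$.

Put $s=1+d\rho$, and draw the $\mu_j$ independently from $N(0,s^2-\sigma^2)$. We bound from below the expected share of flags that belong to the first family, which consists of true nulls. Some fixed choice of the drifts then does at least as well.

*The cutoff.* Let $m\to\infty$, with a fraction $\eta\in(0,1)$ of the groups in the second family. The BH cutoff $\hat z>0$ is the least $z$ at which the fraction of statistics at least $z$ reaches $\bar\Phi(z)/\alpha$.

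Given $U=w$, the Glivenko–Cantelli theorem applies to each family. Writing $z=\lambda/\rho$, the crossing condition becomes in the limit
$$\alpha\{(1-\eta)f_\rho(\lambda)+\eta g_\rho(\lambda)\}\ge1, \tag{B.6}$$
where
$$f_\rho(\lambda)=\frac{\bar\Phi\big((z-\rho w)/\sqrt{1-\kappa\rho^2}\big)}{\bar\Phi(z)},\qquad g_\rho(\lambda)=\frac{\bar\Phi\big(z+d(w-\lambda)/s\big)}{\bar\Phi(z)} .$$
The convergence is uniform on bounded sets of $z$. At the cutoff, the two terms on the left of (B.6) are the shares of the two families among the flags.

The normal hazard rate is $z+O(1)$ on $[-1,\infty)$. Hence, as $\rho\to0$,
$$f_\rho(\lambda)\to\exp(\lambda w-\kappa\lambda^2/2)$$
uniformly on bounded sets of $\lambda\ge0$. Also $g_\rho(\lambda)\le1$ for $\lambda\le w$, while $g_\rho(\lambda)\to\infty$ for each $\lambda>w_+=\max(w,0)$. Let $w_0=\sqrt{2\log(1/\alpha)}$.

Suppose first that $w<w_0$. For small $\rho$, (B.6) holds strictly at any fixed $\lambda>w_+$. If $w>0$, it fails strictly throughout $[0,w]$. Thus $\rho\hat z\to w_+$ as $m\to\infty$ and then $\rho\to0$. The share of the first family tends to $\alpha(1-\eta)\exp\{(1-\kappa/2)w_+^2\}$.

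Suppose next that $w>w_0$. For small $a$ and $\eta$, and then small $\rho$, (B.6) holds strictly at $\lambda=w$. Thus $\rho\hat z\le w$ for large $m$, and there $g_\rho\le1$. The limiting share of the first family is at least $1-\alpha\eta$.

*Conclusion.* Let $m\to\infty$, then $\pi'\to0$, and finally $a,\eta\to0$, using Fatou's lemma each time. The supremum of the limiting FFR is at least
$$\mathbb E\min\{1,\alpha e^{U_+^2/2}\}=\frac\alpha2+\frac{\alpha w_0}{\sqrt{2\pi}}+\bar\Phi(w_0).$$
This is (4.3). It exceeds $\alpha$ because the integrand is at least $\alpha$, with strict inequality when $U>0$. $\square$
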